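\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{mydef}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{nb}{Note}
\newcommand{\R}{\mathbb{R}}
\newcommand{\VS}{\mathcal{V}_\Sigma}
\newcommand{\Sd}{\mathcal{S}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Mx}{\mathcal{M}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}

\title{\bfseries Sharp error bounds for the semi-discrete scheme for multi-class fidelity forced Allen--Cahn on graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to absolute constants, the worst-case error of the semi-discrete implicit Euler (SDIE) scheme for the fidelity forced Allen--Cahn equation (ACE) on finite graphs, with $K\geq2$ classes and the quadratic multi-obstacle potential. Budd, Van Gennip, and Latz (2021) proved convergence for two classes, without a rate and under a spectral condition. Let $\lambda=\tau/\eps\in(0,1)$ be the ratio of the time step to the interface parameter. We show that after $n$ steps the sum of the $k$ largest class errors at any vertex is at most four times
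\[
\min\{1,\ n\lambda,\ \lambda e^{n\lambda}(1+\log k)\},
\]
for every graph, fidelity term, and initial state. Conversely, given $\lambda$, $n$, and $K$, we construct a graph, an $\eps$, and data for which this is attained up to an absolute constant, for all $k\le K$ at once. Thus for bounded $n\lambda$ the scheme is of first order in the maximum norm uniformly in the graph and in $K$, whilst in the $\ell^1$ norm over classes a factor $\log K$ is both necessary and sufficient. The proof uses an invariant polytope for the error in place of a comparison principle.

We also show that on each fixed graph the obstacle multipliers converge at first order at almost every time. Finally, for two classes we show that the error, averaged over the threshold level, is at most $4\lambda$ at every step, however late.

{\bf AMS Classification.} 35R02, 34A60, 65L70, 65M15, 05C99.
\end{abstract}

\section{Introduction}
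We study how accurately the semi-discrete implicit Euler (SDIE) scheme follows the fidelity forced Allen--Cahn equation (ACE) on a graph. The scheme alternates a linear diffusion for a time $\tau$ with a relaxed thresholding, and is the Merriman--Bence--Osher (MBO) scheme when $\tau$ equals the interface parameter $\eps$. The convergence theorem of Budd, Van Gennip, and Latz \cite[Theorem 2.17 and Corollary 2.18]{BvGL} concerns two classes on a fixed graph. Provided that $\eps^{-1}$ is not an eigenvalue of the forced Laplacian, it says that as $\tau\downarrow0$:
\begin{itemize}
\item the SDIE iterates converge to the ACE solution at each time; and
\item along a subsequence, certain Ces\`aro means of the discrete obstacle multipliers converge to the ACE multiplier at almost every time.
\end{itemize}
This leaves open how small $\tau$ must be, and whether the answer deteriorates for large graphs, strong fidelity, or many classes. The extension to many classes is named as future work in \cite[Section 5]{BvGL}. We answer these questions for the quadratic multi-obstacle potential, which for two classes gives the flow of \cite{BvGL}. Writing $\lambda:=\tau/\eps$, the answer after $n$ steps is expressed by the numbers
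\begin{equation}\label{Rk}
R_k:=\min\{1,\ n\lambda,\ \lambda e^{n\lambda}(1+\log k)\},\qquad 1\leq k\leq K.
\end{equation}

\subsection{Contributions of this work}
Throughout, the scheme and the flow have the same initial state and the diffusion step is exact. Our results are the following.
\begin{itemize}
\item For $0<\lambda\le1$, the sum of the $k$ largest class errors at any vertex is at most $4R_k$ (Theorem \ref{upper}). There is no spectral condition, and no dependence on the graph, the fidelity term, or the initial state.
\item For all $\lambda\in(0,1)$, $n\geq1$, and $K\geq2$ there are a graph, an $\eps$, and data for which this sum is at least $R_k/1000$ for every $k$ (Theorem \ref{lower}). This identifies the worst-case error in every symmetric norm on the classes (Corollary \ref{allnorms}).
\item On a fixed graph the multipliers converge at rate $\bigO(\tau)$ at almost every time, without subsequences or averaging (Theorem \ref{mult}). Here the constant may depend on the data and the time.
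\item For two classes and $\lambda<1$, the error at any vertex and any step is at most $4\lambda$ on average over the threshold level (Theorem \ref{alltime}).
\end{itemize}
The case $K=2$ of Theorems \ref{upper} and \ref{mult} contains the convergence theorem of \cite{BvGL}. The main difficulty lies in $K\geq3$, where the scalar comparison principle is not available. Moreover, a Taylor expansion of the diffusion step cannot give a bound which is independent of the graph.

\subsection{Background}
Graph classification by the ACE goes back to Bertozzi and Flenner \cite{BF}, and by the MBO scheme to Merkurjev, Kosti\'c, and Bertozzi \cite{MKB}. Simplex-valued multi-class versions are due to Garcia-Cardona et al.\ \cite{GCP}, and obstacle potentials were used on graphs by Bosch, Klamt, and Stoll \cite{BKS}. Budd and Van Gennip introduced the SDIE scheme in \cite{BvG}, and set up multi-obstacle flows and multi-class semi-discrete schemes in \cite[Section 6]{BvGmass}; see also Budd's thesis \cite{thesis}. We claim no novelty for the multi-class model, for its link to the MBO scheme, or for convergence without a rate.

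For the fully implicit Euler scheme, first-order estimates in Hilbert norms are classical \cite{Rulla,NSV}. On a fixed graph an SDIE step is an $\bigO(\tau^2)$ perturbation of an implicit Euler step, so a first-order rate can be derived from that theory. The resulting constant involves the norm of the forced Laplacian, and the passage to a vertexwise bound involves the size of the graph. Related schemes for obliquely reflected backward stochastic equations are analysed in \cite{CEK,CR}. We know of no earlier multi-class bound of first order uniformly over graphs, nor of a result identifying the dependence on $K$.

Two earlier ideas underlie our upper bound. One is the maximum principle for systems via invariant convex sets \cite{Wein}. The other is the method of Dupuis and Ishii \cite{DI}, who compare two reflected paths in a polyhedron by trapping their difference in a convex set adapted to the reflection; see also \cite{KV}. Dupuis and Ramanan \cite{DR} applied that method to processor sharing, which our reaction term resembles after a rescaling. What we add is an explicit set which is preserved by forced diffusion and by both the continuous and the discrete reaction, and whose size is optimal up to a constant.

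\subsection{Groundwork}\label{ground}
As in \cite{BvGL}, $G=(V,E)$ is a finite, simple, connected, undirected graph with weights $\omega_{ij}=\omega_{ji}\geq0$ and degrees $d_i:=\sum_j\omega_{ij}$. For a fixed $r\in[0,1]$ its Laplacian is
\[
(\Delta u)_i:=d_i^{-r}\sum_{j\in V}\omega_{ij}(u_i-u_j).
\]
Given a fidelity parameter $\mu:V\to[0,\infty)$, possibly zero, let $M:=\operatorname{diag}(\mu)$ and $A:=\Delta+M$.

Let $[K]:=\{1,\dots,K\}$ and $\Sigma:=\{x\in\R^K\mid x\geq0,\ \sum_ax_a=1\}$. For nonempty $S\subseteq[K]$, let $\pi_S\in\Sigma$ be the uniform distribution on $S$. The normal cone of $\Sigma$ at $x\in\Sigma$ is
\[
\Nc(x)=\{\nu\in\R^K\mid \nu_a=\textstyle\max_b\nu_b\text{ whenever }x_a>0\}.
\]
It is monotone: $(\nu-\nu')\cdot(x-x')\geq0$ for $\nu\in\Nc(x)$ and $\nu'\in\Nc(x')$. For $z\in\R^K$ we write $z(I):=\sum_{a\in I}z_a$, we write $|z|_p$ for the $\ell^p$ norm, and we define the Ky Fan norms
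\[
|z|_{(k)}:=\max_{|I|\leq k}\sum_{a\in I}|z_a|,
\]
so that $|z|_{(1)}=|z|_\infty$ and $|z|_{(K)}=|z|_1$. A norm is \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates. Fan's dominance theorem \cite[Chapter IV]{Bhatia} says that if $|z|_{(k)}\leq|z'|_{(k)}$ for all $k$, then $\|z\|\leq\|z'\|$ in every symmetric norm.

Let $\VS$ be the set of $|V|\times K$ matrices with all rows $U_i$ in $\Sigma$. Fix a reference $\tilde F\in\VS$ and put $F:=M\tilde F$. Forced diffusion, $dU/dt=-AU+F$, has the solution map
\[
\Sd_tU:=e^{-tA}U+\int_0^te^{-sA}F\,ds.
\]
The matrix $e^{-tA}$ is non-negative because $-A$ is non-negative off the diagonal. Since $A\mathbf1=\mu$, we have $e^{-tA}\mathbf1+\int_0^te^{-sA}\mu\,ds=\mathbf1$. Hence $\Sd_t$ preserves $\VS$, and both $e^{-tA}$ and $\Sd_t$ are non-expansive in the norm $\max_i|U_i|_1$.

We will use the following elementary fact several times.
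\begin{lem}\label{maxp}
Let $\varphi$ be the maximum of finitely many absolutely continuous functions $\varphi_j$ on $[s_0,s_1]$, with $\varphi(s_0)\leq0$. Suppose that, for a.e.\ $s$, $\varphi_j(s)=\varphi(s)>0$ implies $\varphi_j'(s)\leq0$. Then $\varphi\leq0$ on $[s_0,s_1]$.
\end{lem}
\begin{proof}
We have $\varphi'=\varphi_j'$ a.e.\ on $\{\varphi=\varphi_j\}$. So the absolutely continuous function $\max\{\varphi,0\}$ has non-positive derivative a.e.
\end{proof}

\subsection{Paper outline}
Section \ref{sec2} defines the flow and the scheme, constructs the invariant set, and proves the error bound and the convergence of the multipliers. Section \ref{sec3} proves the matching lower bound. Section \ref{sec4} contains the two-class estimate for all times.

\section{The multi-class Allen--Cahn equation and SDIE scheme with fidelity forcing}\label{sec2}
\subsection{The multi-class Allen--Cahn equation}
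The quadratic multi-obstacle potential is $W(x):=\frac12\sum_ax_a(1-x_a)$ for $x\in\Sigma$, and $W(x):=\infty$ otherwise. The gradient flow of the corresponding fidelity forced Ginzburg--Landau functional takes the following form, in which multiples of $\mathbf1$ have been absorbed into the normal cone.

\begin{mydef}[Multi-class ACE, cf.\ {\cite[Definition 2.6]{BvGL}}]
Let $\eps>0$. A locally absolutely continuous $U:[0,\infty)\to\VS$ solves the ACE, with multiplier $Q$, if for a.e.\ $t$
\begin{equation}\label{ACE}
\eps\frac{dU}{dt}+\eps AU-\eps F=U-Q,\qquad Q_i(t)\in\Nc(U_i(t))\text{ for all }i\in V.
\end{equation}
We call $t>0$ \emph{regular} if $U$ is differentiable at $t$ and \eqref{ACE} holds there.
\end{mydef}

\begin{prop}\label{wp}
For each $U_0\in\VS$ there is a unique solution with $U(0)=U_0$. At regular times $Q(t)\in\VS$, and
\begin{equation}\label{Qform}
Q_{ia}(t)=\eps(F-AU(t))_{ia}\quad\text{whenever }U_{ia}(t)=0.
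\end{equation}
Moreover $U$ is Lipschitz, and
\begin{equation}\label{duhamel}
|U_i(t)-(\Sd_tU_0)_i|_1\leq2t/\eps\quad\text{for all }i\in V,\ t\geq0.
\end{equation}
\end{prop}
\begin{proof}
If $\mathcal A$ is maximal monotone on a Hilbert space and $\alpha\geq0$, then $u'+\mathcal Au\ni\alpha u$ has a unique locally absolutely continuous solution from each point of the domain of $\mathcal A$ \cite[Theorem 3.17]{Brezis}. Apply this with the inner product $\sum_id_i^r\,U_i\cdot U_i'$, with $\alpha=1/\eps$, and with $\mathcal A$ the subdifferential of the convex function equal to $\frac12\langle U,AU\rangle-\langle F,U\rangle$ on $\VS$ and to $\infty$ elsewhere. This gives existence and uniqueness.

Let $t$ be regular. Summing \eqref{ACE} over the classes gives $\sum_aQ_{ia}=1$. If $U_{ia}(t)>0$, then $Q_{ia}=\max_bQ_{ib}>0$. If $U_{ia}(t)=0$, then $U_{ia}$ has a minimum at $t$, so its derivative vanishes and \eqref{Qform} follows. The right-hand side of \eqref{Qform} is then non-negative. Thus $Q(t)\in\VS$, and so $dU/dt$ is bounded. Finally, $U(t)-\Sd_tU_0=\eps^{-1}\int_0^te^{-(t-s)A}(U-Q)(s)\,ds$ gives \eqref{duhamel}.
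\end{proof}

\subsection{The multi-class SDIE scheme and link to the MBO scheme}
\begin{mydef}[Multi-class SDIE scheme, cf.\ {\cite[Definition 2.8]{BvGL}}]
For $\lambda:=\tau/\eps\in(0,1]$ and $U_0\in\VS$, the iterates $U_n\in\VS$ and multipliers $Q_n$ satisfy
\begin{equation}\label{SDIE}
(1-\lambda)U_{n+1}+\lambda Q_{n+1}=\Sd_\tau U_n,\qquad (Q_{n+1})_i\in\Nc((U_{n+1})_i)\text{ for all }i\in V.
\end{equation}
\end{mydef}
For $\lambda=1$ this says that $(U_{n+1})_i$ is supported on the largest entries of $(\Sd_\tau U_n)_i$, which is the multi-class MBO scheme.

\begin{nb}
For $K=2$ put $U=(u,\mathbf1-u)$, $\tilde F=(\tilde f,\mathbf1-\tilde f)$, and $Q=(\frac12\mathbf1-\beta,\frac12\mathbf1+\beta)$. Then \eqref{ACE} and \eqref{SDIE} are exactly the ACE and SDIE scheme of \cite{BvGL}, with the same $\eps$, $\tau$, and $\beta$.
\end{nb}

For $\eta\in[0,1)$ and $v\in\Sigma$, let $\theta=\theta(\eta,v)\in[0,\max_av_a)$ be the unique number with $\sum_a\min\{v_a,\theta\}=\eta$. Define the \emph{relaxed thresholding}
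\[
\Theta_\eta v:=\frac{(v-\theta\mathbf1)_+}{1-\eta}\in\Sigma.
\]

\begin{lem}\label{thresh}
Let $\eta\in(0,1)$ and $v\in\Sigma$.
\begin{enumerate}
\item[(i)] The unique solution of $(1-\eta)x+\eta\nu=v$ with $x\in\Sigma$ and $\nu\in\Nc(x)$ is given by $x=\Theta_\eta v$ and $\nu_a=\min\{v_a,\theta\}/\eta$. In particular $\nu\in\Sigma$. Also, $\Theta_\eta v$ is the Euclidean projection of $v/(1-\eta)$ onto $\Sigma$.
\item[(ii)] If $x\in\Sigma$ is supported in $S$, then $\Theta_\eta((1-\eta)x+\eta\pi_S)=x$.
\item[(iii)] The solution of $x'=x-\nu$, $\nu\in\Nc(x)$, $x(0)=v$ is $x(s)=\Theta_{1-e^{-s}}v$.
\end{enumerate}
\end{lem}
\begin{proof}
The pair in (i) is a solution by inspection. Any solution satisfies $v/(1-\eta)-x\in\Nc(x)$, which characterises the projection. Part (ii) follows from (i), since $\pi_S\in\Nc(x)$. For (iii), the function $\theta(s):=\theta(1-e^{-s},v)$ is increasing and piecewise smooth, and $e^{-s}x(s)=(v-\theta(s)\mathbf1)_+$. Differentiating, $x-x'$ is a non-negative multiple of the characteristic function of the support of $x$, and so lies in $\Nc(x)$. Uniqueness follows from the monotonicity of $\Nc$.
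\end{proof}
Thus for $\lambda<1$ the scheme is $(U_{n+1})_i=\Theta_\lambda(\Sd_\tau U_n)_i$, and $Q_{n+1}\in\VS$.

\subsection{An invariant set for the error}
We will compare $e^{-t/\eps}U(t)$ with $(1-\lambda)^nU_n$. In these variables both reactions only remove mass, and they remove it fastest from the classes which are present. The flow does so continuously and the scheme does so in batches, but the total masses never differ by more than $\lambda$. The following function is designed to exploit this.

A \emph{test} is a tuple $(p,q,I,J)$ with $p,q\in[K]$ and $I,J\subseteq[K]$, where $|I|\leq p$ and $|J|\leq q$. To a test we associate
\[
\ell(z):=\frac{q\,z(I)-p\,z(J)}{p+q},\qquad \psi(p,q):=\frac12+\frac14\log(pq),
\]
and we define
\[
\Phi(z):=\max_{\text{tests}}\ \big(\ell(z)-\lambda\psi(p,q)\big).
\]
The invariant set will be the polytope $\{\Phi\leq0\}$. The derivative of $p/(p+q)$ with respect to $\log p$ is $pq/(p+q)^2$, which is less than $1/4$ unless $p=q$. Therefore
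\begin{equation}\label{psi1}
\frac p{p+q}-\frac{p'}{p'+q}<\psi(p,q)-\psi(p',q)\qquad\text{for }1\leq p'<p.
\end{equation}
In particular $p/(p+q)\leq\frac1{1+q}+\frac14\log p$, and so by symmetry
\begin{equation}\label{psi2}
\frac{\max\{p,q\}}{p+q}\leq\psi(p,q).
\end{equation}

\begin{lem}\label{key}
The function $\Phi$ has the following properties.
\begin{enumerate}
\item[(i)] If $x\in\Sigma$ and $|\sigma|\leq\lambda$, then $\Phi(\sigma x)\leq0$.
\item[(ii)] If $\Phi(z)\leq0$, then $|z|_{(k)}\leq\lambda(1+\log k)$ for all $k\in[K]$.
\item[(iii)] Let $z=\rho x-\tilde\rho\tilde x$, where $x,\tilde x\in\Sigma$, $\rho,\tilde\rho>0$, and $|\rho-\tilde\rho|\leq\lambda$. If $\Phi(z)>0$, then every test attaining $\Phi(z)$ satisfies
\[
\ell(\nu)\geq0\ \text{ for all }\nu\in\Nc(x),\qquad \ell(\tilde\nu)\leq0\ \text{ for all }\tilde\nu\in\Nc(\tilde x).
\]
\end{enumerate}
\end{lem}
\begin{proof}
(i) We have $\ell(\sigma x)\leq\lambda\max\{p,q\}/(p+q)$, so this follows from \eqref{psi2}.

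(ii) Split a set attaining $|z|_{(k)}$ into the part $I$ on which $z>0$ and the remainder $J$. The test $(k,k,I,J)$ gives $\frac12|z|_{(k)}\leq\lambda\psi(k,k)=\frac\lambda2(1+\log k)$.

(iii) Let $(p,q,I,J)$ attain $\Phi(z)$. Put $P:=\{a\mid z_a>0\}$, $p':=|P|$, $\alpha:=z(P)$, and $\gamma:=-z(J)$. Then $z(I)\leq\alpha$ and $\gamma-\alpha\leq-z([K])\leq\lambda$. The first of these gives
\begin{equation}\label{ellbd}
\ell(z)\leq\alpha+\frac p{p+q}(\gamma-\alpha).
\end{equation}
We claim that $p'\geq p$. If $p'=0$, then $\alpha=0$, and \eqref{ellbd} and \eqref{psi2} contradict $\Phi(z)>0$. If $1\leq p'<p$, then the test $(p',q,P,J)$ has a functional $\ell'$ with $\ell'(z)=\alpha+\frac{p'}{p'+q}(\gamma-\alpha)$. By \eqref{ellbd} and \eqref{psi1},
\[
\ell(z)-\ell'(z)\leq\lambda\left(\frac p{p+q}-\frac{p'}{p'+q}\right)<\lambda\psi(p,q)-\lambda\psi(p',q),
\]
which contradicts maximality. This proves the claim.

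The set $I$ maximises $z(I)$ among sets of size at most $p$, and $z$ has at least $p$ positive entries. Hence $|I|=p$ and $z>0$ on $I$. Applying the same argument to $-z$ and the test $(q,p,J,I)$ shows that $|J|=q$ and $z<0$ on $J$.

It follows that $x>0$ on $I$. So for $\nu\in\Nc(x)$ we have $\nu(I)=p\max_a\nu_a$ and $\nu(J)\leq q\max_a\nu_a$, whence $\ell(\nu)\geq0$. Likewise $\tilde x>0$ on $J$, so $\tilde\nu(J)=q\max_a\tilde\nu_a$ and $\tilde\nu(I)\leq p\max_a\tilde\nu_a$, whence $\ell(\tilde\nu)\leq0$.
\end{proof}

\subsection{Convergence of the SDIE scheme}
\begin{thm}[Cf.\ {\cite[Theorem 2.17]{BvGL}}]\label{upper}
Let the graph, $r$, $K\geq2$, $\mu$, and $\tilde F$ be as in Section \ref{ground}, and let $0<\tau\leq\eps$. Let $U$ solve \eqref{ACE} and $(U_n)$ solve \eqref{SDIE}, from the same $U_0\in\VS$. Then for all $n\geq1$, $i\in V$, and $k\in[K]$,
\begin{equation}\label{main}
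|(U_n)_i-U_i(n\tau)|_{(k)}\leq\min\left\{2,\ 4n\lambda,\ \lambda e^{n\lambda}\left(\tfrac32+\log k\right)\right\}\leq4R_k.
\end{equation}
\end{thm}
\begin{proof}
The bound $2$ is the $\ell^1$ diameter of $\Sigma$. It settles the case $\lambda=1$, so let $\lambda<1$. By \eqref{SDIE}, $U_{n+1}-\Sd_\tau U_n=\lambda(U_{n+1}-Q_{n+1})$ has rows of $\ell^1$ norm at most $2\lambda$. By non-expansiveness $|(U_n-\Sd_{n\tau}U_0)_i|_1\leq2n\lambda$, which with \eqref{duhamel} gives the bound $4n\lambda$.

For the third bound, put
\[
Z^n:=e^{-n\lambda}U(n\tau)-(1-\lambda)^nU_n,\qquad\sigma_n:=e^{-n\lambda}-(1-\lambda)^n.
\]
Since $0\leq e^{-\lambda}-(1-\lambda)\leq\lambda^2/2$ and $n\lambda e^{-n\lambda}\leq1/e$,
\begin{equation}\label{sigma}
0\leq\sigma_n\leq ne^{-(n-1)\lambda}\lambda^2/2\leq\lambda/2.
\end{equation}
We show by induction that $\Phi(Z^n_i)\leq0$ for all $i$. This holds for $Z^0=0$. Suppose that it holds for $n$.

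\emph{The diffusion step.} For $t\in[n\tau,(n+1)\tau]$ let
\[
Z(t):=e^{-t/\eps}U(t)-(1-\lambda)^n\Sd_{t-n\tau}U_n,\qquad\sigma(t):=e^{-t/\eps}-(1-\lambda)^n.
\]
Then $Z(n\tau)=Z^n$, and $-\lambda\leq\sigma_{n+1}-\lambda(1-\lambda)^n\leq\sigma(t)\leq\sigma_n\leq\lambda$. At regular times
\[
\frac{dZ_i}{dt}=d_i^{-r}\sum_{j}\omega_{ij}(Z_j-Z_i)+\mu_i(\sigma\tilde F_i-Z_i)-\frac1\eps e^{-t/\eps}Q_i.
\]
Suppose that $\max_j\Phi(Z_j(t))$ is positive, and is attained by the vertex $i$ and a test with functional $\ell$. Then $\ell(Z_j)\leq\ell(Z_i)$ for all $j$, by maximality. Next, $\ell(\sigma\tilde F_i)\leq\lambda\psi(p,q)<\ell(Z_i)$ by Lemma \ref{key}(i). Finally, $\ell(Q_i)\geq0$ by Lemma \ref{key}(iii). Hence $\frac d{dt}\ell(Z_i)\leq0$, and Lemma \ref{maxp} gives $\Phi(Z_i((n+1)\tau))\leq0$ for all $i$.

\emph{The thresholding step.} Fix $i$. For $0\leq s\leq-\log(1-\lambda)$ let
\[
\tilde x(s):=\Theta_{1-e^{-s}}(\Sd_\tau U_n)_i,\qquad z(s):=e^{-(n+1)\lambda}U_i((n+1)\tau)-(1-\lambda)^ne^{-s}\tilde x(s).
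\]
This path joins $Z_i((n+1)\tau)$ to $Z_i^{n+1}$. The sum of its entries increases from $\sigma((n+1)\tau)$ to $\sigma_{n+1}$, so stays in $[-\lambda,\lambda]$. By Lemma \ref{thresh}(iii), $z'(s)\in\Nc(\tilde x(s))$ for a.e.\ $s$. So by Lemma \ref{key}(iii), whenever $\Phi(z(s))>0$ every maximising test has $\ell(z'(s))\leq0$. Lemma \ref{maxp} gives $\Phi(Z_i^{n+1})\leq0$, which completes the induction.

Since $U(n\tau)-U_n=e^{n\lambda}(Z^n-\sigma_nU_n)$, Lemma \ref{key}(ii) and \eqref{sigma} give the third bound.
\end{proof}

\begin{cor}\label{lp}
Under the same assumptions, and with $t=n\tau$,
\[
|(U_n)_i-U_i(t)|_p\leq\frac{3\tau}{2\eps}\,e^{t/\eps}\left|\left(1,\tfrac12,\dots,\tfrac1K\right)\right|_p\qquad\text{for }1\leq p\leq\infty.
\]
For each $p>1$ the right-hand side is bounded independently of $K$.
\end{cor}
\begin{proof}
For $j\geq2$ we have $\log\frac j{j-1}\leq\frac3{2j}$, and so $\frac32+\log k\leq\frac32\sum_{j\leq k}\frac1j$. Now apply Fan's dominance theorem.
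\end{proof}

\begin{nb}
By the case $k=2$ of \eqref{main}, the scheme and the flow select the same largest class at every vertex where the leading entry of $U_i(n\tau)$ exceeds the others by at least $3\lambda e^{n\lambda}$. This margin does not depend on the graph or on $K$.
\end{nb}

\subsection{Convergence of the multipliers}
The multipliers involve difference quotients of the iterates, so their convergence does not follow directly from \eqref{main}. The additional observation is that classes which are strictly held at zero by the flow are eventually exactly zero in the scheme. This is akin to the identification of active constraints in optimisation \cite{BM}.

\begin{thm}[Cf.\ {\cite[Theorem 2.17]{BvGL}}]\label{mult}
Fix the graph, $r$, $K$, $\mu$, $\tilde F$, $\eps$, and $U_0$. At every regular time $t$, and hence at a.e.\ $t>0$, the iterates with time step $\tau$ satisfy
\[
U_{\lceil t/\tau\rceil}=U(t)+\bigO(\tau),\qquad Q_{\lceil t/\tau\rceil}=Q(t)+\bigO(\tau)\qquad\text{as }\tau\downarrow0.
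\]
The implied constants may depend on the fixed data and on $t$. The first estimate holds at every $t\geq0$.
\end{thm}
\begin{proof}
For a step number $m$ put $\delta:=|m\tau-t|+\tau$; we consider only small $\delta$. By Theorem \ref{upper} and the Lipschitz continuity of $U$, both $U_m$ and $U_{m+1}$ equal $U(t)+\bigO(\delta)$. This proves the first estimate.

Now let $t$ be regular and fix $i$. Write
\[
x:=U_i(t),\quad\nu:=Q_i(t),\quad x^m:=(U_m)_i,\quad v:=(\Sd_\tau U_m)_i,\quad\nu':=(Q_{m+1})_i,
\]
and let $\theta:=\max_a\nu_a$ and $\theta':=\max_a\nu'_a\leq1$. By Lemma \ref{thresh}(i), $\nu'_a=\min\{v_a/\lambda,\theta'\}$. Since $\Sd_\tau U_m=U_m+\tau(F-AU_m)+\bigO(\tau^2)$, \eqref{Qform} gives
\begin{equation}\label{vexp}
v_a=x^m_a+\lambda\nu_a+\bigO(\lambda\delta)\qquad\text{if }x_a=0.
\end{equation}
If instead $x_a>0$, then $v_a/\lambda\geq1$ for small $\delta$, so that $\nu'_a=\theta'$, whilst $\nu_a=\theta$. In both cases, with $s:=(\theta-\theta')_+$,
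\begin{equation}\label{nulow}
\nu'_a\geq\min\{\nu_a,\theta'\}-\bigO(\delta)\geq\nu_a-s-\bigO(\delta).
\end{equation}
The entries of $\nu'-\nu$ sum to zero, and one of them is $\theta'-\theta$. If $\theta'>\theta$, then $s=0$, and \eqref{nulow} gives $\theta'-\theta=\bigO(\delta)$. Hence in all cases, with $J:=\{a\mid\nu_a<\theta\}$,
\begin{equation}\label{nuup}
\nu'_a-\nu_a\leq\theta'-\theta\leq-s+\bigO(\delta)\qquad\text{for }a\notin J.
\end{equation}

Let $D_m:=x^m(J)$ and $n:=\lceil t/\tau\rceil$. We claim that $D_{n-1}=0$ for small $\tau$. We may suppose that $J\neq\emptyset$; put $\eta:=\min_{a\in J}(\theta-\nu_a)>0$. Note that $x=0$ on $J$ and that $J\neq[K]$. From $x^{m+1}=v+\lambda(x^{m+1}-\nu')$, \eqref{vexp}, and \eqref{nuup},
\[
D_{m+1}=D_m+\lambda\sum_{a\notin J}(\nu'_a-\nu_a)+\bigO(\lambda\delta)\leq D_m-\lambda s+\bigO(\lambda\delta).
\]
If $D_{m+1}>0$, then some $a\in J$ has $\nu'_a=\theta'\geq\nu_a+\eta-s$. Adding \eqref{nulow} for the other classes gives $Ks\geq\eta-\bigO(\delta)$. So with $c:=\eta/(2K\eps)$ there is $h\in(0,t)$ such that
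\begin{equation}\label{drain}
D_{m+1}\leq(D_m-c\tau)_+\qquad\text{whenever }\delta\leq2h.
\end{equation}
For $a\in J$, both $U_{ia}$ and its derivative vanish at $t$. Decreasing $h$, we may therefore assume that $\sum_{a\in J}U_{ia}(t-h)\leq ch/2$. For $m_0:=\lceil(t-h)/\tau\rceil$ the first estimate gives $D_{m_0}\leq ch/2+\bigO(\tau)$. Since $(n-1-m_0)\tau\geq h-2\tau$, iterating \eqref{drain} proves the claim.

Finally take $m=n-1$, so that $\delta\leq2\tau$. For $a\in J$, the claim and \eqref{vexp} give $\nu'_a\leq v_a/\lambda=\nu_a+\bigO(\tau)$. For $a\notin J$ the same upper bound follows from \eqref{nuup}. As $\nu'$ and $\nu$ have equal sums, $\nu'=\nu+\bigO(\tau)$.
\end{proof}

\section{Sharpness of the error bound}\label{sec3}
The flow reacts differently to mass which arrives early in a time step and to mass which arrives late, whereas the scheme reacts only at the end of the step. We first show that any schedule of such arrivals can be approximated on a graph with time-independent data. We then choose a bad schedule. Throughout this section $\lambda\in(0,1)$ and $\lambda':=1-e^{-\lambda}\in[\lambda/2,\lambda]$.

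\subsection{Simulating a schedule on a graph}
We consider configurations $X=(X_1,\dots,X_K)\in\Sigma^K$, on which $\Theta_\eta$ acts componentwise. For $\alpha\in[0,1)$ and $f_1,\dots,f_K\in\Sigma$, the \emph{injection} of $(f_b)$ with strength $\alpha$ replaces each $X_b$ by $(1-\alpha)X_b+\alpha f_b$. \emph{Averaging} replaces each $X_b$ by $K^{-1}\sum_{b'}X_{b'}$. A \emph{mixing map} is a finite, possibly empty, composition of these operations.

\begin{lem}\label{realise}
Let $r\in[0,1]$, let $X^0=\tilde X^0\in\Sigma^K$, and let $\Mx_j,\Mx'_j$ be mixing maps for $1\leq j\leq n$. Define
\begin{equation}\label{model}
X^j:=\Mx'_j\,\Theta_{\lambda'}\,\Mx_jX^{j-1},\qquad\tilde X^j:=\Theta_\lambda\,\Mx'_j\,\Mx_j\tilde X^{j-1}.
\end{equation}
For every $\eta>0$ there are a graph, $\eps>0$, $\mu\neq0$, $\tilde F$, $U_0$, and a vertex $i$ such that, with $\tau=\lambda\eps$,
\[
|U_i(n\tau)-X^n_1|_1+|(U_n)_i-\tilde X^n_1|_1<\eta.
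\]
\end{lem}
\begin{proof}
\emph{Step 1: a time-dependent system.} Let $T:=n\lambda$. Given $\kappa(s),\gamma(s)\geq0$ and $f_b(s)\in\Sigma$, piecewise constant on $[0,T]$ with finitely many pieces, define the affine maps
\[
(\Lambda(s)X)_b:=\kappa(s)(f_b(s)-X_b)+\gamma(s)\sum_{b'}(X_{b'}-X_b).
\]
Their linear parts are negative semi-definite. Let $y$ solve
\[
y'=\Lambda(s)y+y-\nu,\qquad\nu_b\in\Nc(y_b),\qquad y(0)=X^0.
\]
On each piece this is \eqref{ACE} with $\eps=1$ and $r=0$, on $K$ vertices with all weights equal to $\gamma$. Proposition \ref{wp} applies, as its proof did not use connectedness. Let $\tilde y$ start at $X^0$, solve $\tilde y'=\Lambda(s)\tilde y$, and have $\Theta_\lambda$ applied to it at the times $\lambda,2\lambda,\dots,n\lambda$.

Over an interval of length $h$, the flow of $\Lambda$ with $\gamma=0$ and $\kappa=-h^{-1}\log(1-\alpha)$ is exactly an injection of strength $\alpha$. With $\kappa=0$ and $\gamma=h^{-2}$ it converges uniformly to averaging as $h\downarrow0$. Place such intervals consecutively at the start of $[(j-1)\lambda,j\lambda]$ for the factors of $\Mx_j$, and at its end for the factors of $\Mx_j'$. Elsewhere put $\kappa=\gamma=0$.

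On each short interval, $y$ differs from the flow of $\Lambda$ by $\bigO(h)$, by \eqref{duhamel}. On the remaining intervals it is given by Lemma \ref{thresh}(iii). By Lemma \ref{thresh}(i), the relaxed thresholding is jointly continuous in its parameter and its argument. Hence $y(T)\to X^n$ and $\tilde y(T)\to\tilde X^n$ as $h\downarrow0$. Fix a small $h$; it remains to approximate $y(T)$ and $\tilde y(T)$. We redefine $\kappa(0):=\gamma(0):=1$, which changes neither $y$ nor $\tilde y$.

\emph{Step 2: the graph.} For large $\eps$ let $\rho:=3^{-r}\eps$, and let $\mathbb T$ be the ball of radius $\lceil2\rho T\rceil$ about a vertex $o$ of the $3$-regular tree. For $w\in\mathbb T$ at distance $|w|$ from $o$, put $s_w:=(T-|w|/\rho)_+$. Take $V:=\mathbb T\times[K]$. Join $(w,b)$ to $(w',b)$ with weight $1$ when $w\sim w'$ in $\mathbb T$. Join $(w,b)$ to $(w,b')$, for $b'\neq b$, with a weight $\omega_w\in[0,1]$ such that
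\[
\eps d_w^{-r}\omega_w=\gamma(s_w),\qquad\text{where } d_w:=\deg_{\mathbb T}(w)+(K-1)\omega_w.
\]
For large $\eps$ such a weight exists by the intermediate value theorem, and $\omega_w=\bigO(1/\eps)$ uniformly in $w$. A zero weight means that there is no edge. The graph is connected, since $\omega_w>0$ at the leaves. Put
\[
\mu_{(w,b)}:=\kappa(s_w)/\eps,\qquad\tilde F_{(w,b)}:=f_b(s_w),\qquad(U_0)_{(w,b)}:=X^0_b.
\]
Then $Y_w(s):=(U_{(w,b)}(\eps s))_{b\in[K]}$ satisfies
\[
Y_w'=(\mathcal LY)_w+\Lambda(s_w)Y_w+Y_w-\nu_w,\qquad(\mathcal LY)_w:=\eps d_w^{-r}\sum_{w'\sim w}(Y_{w'}-Y_w),
\]
where $(\nu_w)_b\in\Nc((Y_w)_b)$.

Let $\mathbf w$ be the random walk on $\mathbb T$ with generator $\mathcal L$, started at $o$. Until it reaches a leaf, it is a simple random walk on the $3$-regular tree, with jump rates $3\rho(1+\bigO(1/\eps))$. At vertices other than $o$, a jump increases $|\mathbf w|$ with probability $2/3$ and decreases it otherwise. By the law of large numbers, $\sup_{s\leq T}\big||\mathbf w(s)|/\rho-s\big|\to0$ in probability as $\eps\to\infty$. Thus $s_{\mathbf w(T-s)}\to s$ in probability, and so for all but finitely many $s\in[0,T]$
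\[
\delta_\eps(s):=\mathbb P\big(\Lambda(s_{\mathbf w(T-s)})\neq\Lambda(s)\big)\to0.
\]

\emph{Step 3: comparison.} Let $\varphi_w(s):=|Y_w(s)-y(s)|_2^2$ and $D(s):=\mathbb E\,\varphi_{\mathbf w(T-s)}(s)$. Then $D(0)=0$ and $D(T)=|Y_o(T)-y(T)|_2^2$. By convexity $(\mathcal L\varphi)_w\geq2(Y_w-y)\cdot(\mathcal LY)_w$. Together with the monotonicity of $\Nc$, this gives, for a.e.\ $s$,
\[
\varphi_w'-(\mathcal L\varphi)_w\leq2\varphi_w+2(Y_w-y)\cdot(\Lambda(s_w)Y_w-\Lambda(s)y).
\]
The last term is non-positive when $\Lambda(s_w)=\Lambda(s)$, and is always at most a constant $C$ independent of $\eps$. Therefore
\[
D'(s)=\mathbb E\,(\varphi'-\mathcal L\varphi)_{\mathbf w(T-s)}(s)\leq2D(s)+C\delta_\eps(s).
\]
By Gr\"onwall's inequality and dominated convergence, $D(T)\to0$ as $\eps\to\infty$.

For the scheme, define $D$ in the same way from $\tilde y$ and from $\Sd_{\eps s-j\tau}U_j$, for $s\in[j\lambda,(j+1)\lambda)$. The same calculation gives $D'\leq C\delta_\eps$ between thresholding times. By Lemma \ref{thresh}(i), each of the $n$ thresholdings multiplies $D$ by at most $(1-\lambda)^{-2}$. So again $D(T)\to0$. Taking $i=(o,1)$ and $\eps$ large completes the proof.
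\end{proof}

\subsection{A worst-case schedule}
\begin{thm}\label{lower}
Let $r\in[0,1]$, $\lambda\in(0,1)$, $n\geq1$, and $K\geq2$. There are a graph, $\eps>0$, $\mu\neq0$, $\tilde F$, $U_0$, and a vertex $i$ such that, with $\tau=\lambda\eps$,
\[
|(U_n)_i-U_i(n\tau)|_{(k)}\geq\frac{R_k}{1000}\qquad\text{for all }k\in[K].
\]
\end{thm}
\begin{proof}
Put
\[
L:=\max\left\{1,\left\lfloor\min\left\{n,\ \frac{e^{-n\lambda}}\lambda,\ \frac{1+\log_2K}2\right\}\right\rfloor\right\},\qquad N:=2^{2L-1}.
\]
Then $L\leq n$, $L\lambda\leq1$, and $N\leq K$. Let $m$ be the largest integer in $[0,n-L]$ with
\begin{equation}\label{mdef}
(1-\lambda)^{-m}L\lambda\leq1.
\end{equation}
We use only $N$ classes. This is permitted because the multipliers are non-negative, so that appending zero columns to the data, the solution, and the multiplier preserves both \eqref{ACE} and \eqref{SDIE}. By Lemma \ref{realise} with $N$ in place of $K$, it suffices to find a schedule \eqref{model} for which $\zeta:=\tilde X^n_1-X^n_1$ satisfies $|\zeta|_{(k)}\geq R_k/710$ for all $k\in[K]$.

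\emph{Step 1: the schedule.} For $1\leq g\leq2L$ and $b\in[N]$ let
\[
N_g:=2^{g-1},\qquad\pi_g:=\pi_{[N_g]},\qquad\pi_g^b:=\pi_{[N_g]\cup\{b\}},\qquad\pi:=\pi_{[N]}.
\]
The average of $\pi_g^b$ over $b$ is constant on $[N_g]$, and equals $1/(N(N_g+1))$ on the complement. Hence
\begin{equation}\label{avg}
\frac1N\sum_{b}\pi_g^b=\pi+c_g(\pi_g-\pi),\qquad c_g:=\frac{N_g}{N_g+1}\in[\tfrac12,1].
\end{equation}
Start from $X^0_b:=\pi_{\{b\}}$. The schedule has $n-L-m$ idle steps, then $L$ active steps, and then $m$ idle steps. In an idle step both mixing maps are the identity. In the $j$th active step, $\Mx$ injects $(\pi^b_{2j-1})$ with strength $\lambda'$, and $\Mx'$ injects $(\pi^b_{2j})$ with strength $\lambda$. In the last active step, $\Mx'$ also averages after its injection.

\emph{Step 2: the exact solution.} The first idle steps change nothing, by Lemma \ref{thresh}(ii). Before the $j$th active step, $X_b$ and $\tilde X_b$ are supported in $[N_{2j-1}]\cup\{b\}$. So by Lemma \ref{thresh}(ii), $\Theta_{\lambda'}$ undoes the first injection in the recursion for $X$, and $\Theta_\lambda$ undoes the second injection in the recursion for $\tilde X$. The latter remains true in the last active step, because the injection of $\pi^b_{2L}=\pi$ commutes with averaging. Thus $X$ retains only the even injections and $\tilde X$ only the odd ones. By \eqref{avg}, after the active steps we have for every $b$
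\[
X_b=\pi+\sum_{j=1}^Lx_{2j}(\pi_{2j}-\pi),\qquad\tilde X_b=\pi+\sum_{j=1}^Lx_{2j-1}(\pi_{2j-1}-\pi),
\]
where $x_{2j}:=c_{2j}\lambda(1-\lambda)^{L-j}$ and $x_{2j-1}:=c_{2j-1}\lambda'(1-\lambda')^{L-j}$. Since $L\lambda\leq1$ we have $(1-\lambda)^{L-1}\geq1/e$, and so $\lambda/(4e)\leq x_g\leq\lambda$.

By Lemma \ref{thresh}(ii), $\Theta_\eta(\pi+z)=\pi+z/(1-\eta)$ whenever the right-hand side lies in $\Sigma$. So the last $m$ steps multiply the even coefficients by $e^{m\lambda}$ and the odd ones by $(1-\lambda)^{-m}\geq e^{m\lambda}$. Indeed, by \eqref{mdef} the states remain convex combinations of $\pi$ and the $\pi_g$. Therefore
\[
\zeta=\sum_{g=1}^{2L-1}\xi_g(\pi_g-\pi),\qquad|\xi_g|\geq\frac{\lambda e^{m\lambda}}{4e}.
\]

\emph{Step 3: the size of $\zeta$.} The vector $\zeta$ is constant on each of the blocks $B_1:=\{1\}$ and $B_g:=[N_g]\setminus[N_{g-1}]$, $2\leq g\leq2L$. Its values on $B_g$ and $B_{g+1}$ differ by $\xi_g/N_g$. As $|B_g|\geq N_g/2$ and $|B_{g+1}|=N_g$,
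\[
|\xi_g|\leq2\sum_{a\in B_g}|\zeta_a|+\sum_{a\in B_{g+1}}|\zeta_a|.
\]
Sum this over $g\leq h:=\min\{2L-1,\,1+\lfloor\log_2k\rfloor\}$. Since $N_{h+1}=2^h\leq2k$, the right-hand sides sum to at most $6|\zeta|_{(k)}$. Hence
\begin{equation}\label{zeta}
|\zeta|_{(k)}\geq\frac{\lambda e^{m\lambda}}{24e}\,h\geq\frac{\lambda e^{m\lambda}}{24e}\min\left\{L,\frac{1+\log k}2\right\}.
\end{equation}

Suppose first that $m=n-L$. Then $e^{m\lambda}\geq e^{n\lambda-1}$. By the definition of $L$, the minimum in \eqref{zeta} is at least $\frac14\min\{n,\,e^{-n\lambda}/\lambda,\,1+\log k\}$. So $|\zeta|_{(k)}\geq R_k/(96e^2)\geq R_k/710$.

Suppose instead that $m<n-L$. We claim that $L\lambda e^{m\lambda}\geq1/4$. This is clear if $\lambda>1/2$. If $\lambda\leq1/2$, then the maximality of $m$ gives $(1-\lambda)^{-m}L\lambda>1-\lambda\geq1/2$. Also $m\lambda\leq\log(1/\lambda)$ by \eqref{mdef}, so
\[
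(1-\lambda)^{-m}\leq e^{m\lambda+m\lambda^2}\leq e^{1/e}e^{m\lambda}\leq2e^{m\lambda},
\]
which proves the claim. Since $1/L\geq\min\{1,\lambda e^{n\lambda}\}$, \eqref{zeta} now gives
\[
|\zeta|_{(k)}\geq\frac1{192e}\min\left\{1,\frac{1+\log k}L\right\}\geq\frac{R_k}{192e}\geq\frac{R_k}{710}.\qedhere
\]
\end{proof}

\begin{nb}
The construction takes $\eps$ and $\tau$ large, with their ratio fixed. For $r<1$ any prescribed $\eps$ can be used instead, by rescaling the weights and $\mu$. For $r=1$ the Laplacian is invariant under rescaling of the weights, and we do not claim the lower bound for a prescribed $\eps$.
\end{nb}

\begin{cor}\label{allnorms}
Fix $r\in[0,1]$, $\lambda\in(0,1)$, $n\geq1$, $K\geq2$, and a symmetric norm $\|\cdot\|$ on $\R^K$. Let $\mathcal E$ be the supremum of $\|(U_n)_i-U_i(n\tau)\|$ over all graphs, vertices, $\eps$, $\mu$, $\tilde F$, and $U_0$, where $\tau=\lambda\eps$. Then, with $R_0:=0$,
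\[
\frac1{1000}\left\|(R_k-R_{k-1})_{k=1}^K\right\|\leq\mathcal E\leq4\left\|(R_k-R_{k-1})_{k=1}^K\right\|.
\]
In particular, suppose that $\lambda\to0$ with $n\lambda$ fixed, and let $K$ vary with $\lambda$. Then the worst-case $\ell^1$ error tends to zero if and only if $\lambda\log K\to0$.
\end{cor}
\begin{proof}
The sequence $R_0,\dots,R_K$ is non-decreasing and concave. So its vector of increments has $k$th Ky Fan norm equal to $R_k$. Apply Fan's dominance theorem to Theorems \ref{upper} and \ref{lower}. The last statement follows since the $\ell^1$ norm of this vector is $R_K$.
\end{proof}

\section{An error bound for all times in the two-class case}\label{sec4}
Theorem \ref{lower} shows that the factor $e^{t/\eps}$ cannot be removed, even for $K=2$. In classification, however, the scheme is run for as many steps as it needs to settle. We now show, by a barrier argument, that for two classes this growth disappears on average over the threshold level.

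Let $u_0,\tilde f\in[0,1]^V$ and $f:=M\tilde f$, and let $\Sd_t$ now denote the corresponding scalar forced diffusion. For $c\in\R$ let $u^c:[0,\infty)\to[0,1]^V$ solve
\[
\eps\frac{du}{dt}+\eps Au-\eps f+c\mathbf1-u=\beta,\qquad u(0)=u_0,
\]
where $\beta_i\geq0$ if $u_i<1$, and $\beta_i\leq0$ if $u_i>0$. Existence and uniqueness follow as in Proposition \ref{wp}. The corresponding scheme is
\[
u^c_{n+1}:=\Pi\left(\frac{\Sd_\tau u^c_n-\lambda c\mathbf1}{1-\lambda}\right),\qquad u^c_0:=u_0,
\]
where $\Pi$ truncates each entry to $[0,1]$. The flow and scheme of \cite{BvGL} are the case $c=1/2$.

\begin{thm}\label{alltime}
For every graph, $\mu$, $\tilde f$, and $u_0$, and all $\lambda\in(0,1)$, $c\in[0,1]$, and $n\geq0$, we have vertexwise
\begin{equation}\label{sandwich}
u_n^{c+3\lambda/2}-\lambda\mathbf1\leq u^c(n\tau)\leq u_n^{c-3\lambda/2}+\lambda\mathbf1.
\end{equation}
Consequently,
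\[
\sup_{n\geq0}\ \max_{i\in V}\int_0^1\left|(u_n^c)_i-u_i^c(n\tau)\right|dc\leq4\lambda.
\]
\end{thm}
\begin{proof}
The two inequalities in \eqref{sandwich} are exchanged by $(u,\tilde f,c)\mapsto(\mathbf1-u,\mathbf1-\tilde f,1-c)$, so we prove the first. It holds for $n=0$; suppose that it holds for $n$, and put $c':=c+3\lambda/2$. For $s\in[0,\tau]$ let $\phi_s(x):=c+\lambda+e^{-s/\eps}(x-c)$. For $x\in[0,1]$ we have $\phi_s(x)-x=\lambda-(1-e^{-s/\eps})(x-c)\geq0$. Applying $\phi_s$ entrywise, set
\[
v(s):=\Sd_su_n^{c'}\in[0,1]^V,\qquad w(s):=\phi_s(u^c(n\tau+s)).
\]
Then $v(0)\leq w(0)$, and for a.e.\ $s$
\[
(v-w)'=-\Delta(v-w)-M(v-w)-M(\phi_s(\tilde f)-\tilde f)-\eps^{-1}e^{-s/\eps}\beta.
\]
At a vertex $i$ where $v-w$ has a positive maximum, $u^c_i\leq w_i<v_i\leq1$, and so $\beta_i\geq0$. All four terms on the right are then non-positive at $i$. By Lemma \ref{maxp}, $v(\tau)\leq w(\tau)$.

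Write $x:=u_i^c((n+1)\tau)$ for an arbitrary vertex $i$. Using $0\leq e^{-\lambda}-(1-\lambda)\leq\lambda^2/2$ and $x-c\leq1$,
\[
v_i(\tau)-\lambda c'\leq(1-\lambda)c+e^{-\lambda}(x-c)+\lambda-\tfrac32\lambda^2\leq(1-\lambda)(x+\lambda).
\]
As $x+\lambda\geq0$, it follows that $(u_{n+1}^{c'})_i\leq x+\lambda$. This proves \eqref{sandwich}.

By induction on $n$, the function $g(c):=(u_n^c)_i\in[0,1]$ is non-increasing on $\R$. So \eqref{sandwich} bounds the integrand by $\lambda+g(c-3\lambda/2)-g(c+3\lambda/2)$, whose integral over $[0,1]$ is at most $\lambda+3\lambda$.
\end{proof}

\section{Conclusion}
The convergence theorem of \cite{BvGL} holds for any number of classes, with no spectral condition, and at first order with a constant independent of the graph and of the fidelity term. For $\lambda<1$, the worst-case dependence on $\lambda$, on the number of steps, and on the number of classes is given by \eqref{Rk} up to absolute constants. On a fixed graph the multipliers also converge at first order at almost every time. For two classes, the threshold-averaged error does not grow with time.

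Our proofs use the quadratic form of the potential and an exact diffusion step. They do not cover low-rank approximations of the Laplacian, which need not obey a maximum principle. We also do not know whether Theorem \ref{alltime} has an analogue for $K\geq3$.

\end{document}
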